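\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bv}{\mathrm{BV}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{An elementary proof of the extended semidefinite programming bound for spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of Musin's extension of the semidefinite programming bound for spherical codes. Earlier proofs take the required positivity from an addition theorem. We obtain it by letting one polynomial act on itself as a differential operator, and we replace the count of triples by coincidence type with a single inequality. We also show that the empty configuration has to be allowed in the statement of the bound.
\end{abstract}

\section{Introduction}

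Let $n\ge3$ and $0<\theta\le\pi$. An $(N,n,\theta)$ {\em spherical code} is a set $C$ of $N$ unit vectors in ${\mathbb R}^n$ with $c\cdot c'\le\cos\theta$ whenever $c,c'\in C$ are different.

The {\em linear programming bound} \cite{DGS,KL} estimates $N$ by means of a polynomial $f=\sum f_kG_k^{(n)}$, where $G_k^{(n)}$ are the Gegenbauer polynomials, all $f_k\ge0$ and $f_0>0$. If $f\le0$ on $[-1,\cos\theta]$, then
$$
N\le \frac{f(1)}{f_0}. \eqno(1)
$$
In his solution of the kissing problem in dimension four, Musin \cite{mus08} allowed $f$ to be positive near $-1$ and added a correction term to (1).

\medskip

The {\em semidefinite programming (SDP) bound} of Bachoc and Vallentin \cite{bac08,bac09} uses polynomials in three variables. To define them, let $\sum_j a_jt^{k-2j}$ be the monic multiple of $G_k^{(n-1)}(t)$. Gegenbauer's equation $(1-t^2)G''-(n-2)tG'+k(k+n-3)G=0$ (see \cite[Sect.~4.7]{Sz}) says that its coefficients are given by $a_0=1$ and
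$$
(k-2j+2)(k-2j+1)\,a_{j-1}+2j\,(2k-2j+n-3)\,a_j=0,\quad 1\le j\le k/2. \eqno(2)
$$
The reader may take (2) as the definition, and then everything below holds for $n=2$ as well. Put
$$
Q_k(x,y,z):=\sum_{0\le j\le k/2}a_j\,(z-xy)^{k-2j}(1-x^2)^j(1-y^2)^j .
$$
The {\em symmetrization} of a polynomial in $x,y,z$ is its average over the six permutations of the variables. Let $S_k^n$ be the matrix whose $(i,j)$ entry, $i,j\ge0$, is the symmetrization of $x^iy^jQ_k(x,y,z)$. Up to a positive factor this is the matrix of \cite[(11),\,(12)]{bac09}. Neither this factor nor the different basis used in \cite{bac08} affects the following class.

\begin{defn}
Let $f_0>0$. We write $F\in\bv(n,f_0)$ if
$$
F(x,y,z)=\sum_{k=0}^d\langle M_k,S_k^n(x,y,z)\rangle
$$
with finite matrices $M_k$ such that $M_0-f_0E_0,\,M_1,\ldots,M_d$ are positive semidefinite. Here $\langle M,S\rangle=\sum M_{ij}S_{ij}$, and $E_0$ has the entry $1$ in position $(0,0)$ and zeros elsewhere.
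\end{defn}

Let $D(\theta)$ be the set of $(x,y,z)\in[-1,\cos\theta]^3$ whose Gram determinant $1+2xyz-x^2-y^2-z^2$ is nonnegative. If $F\in\bv(n,f_0)$ is nonpositive on $D(\theta)$ and $F(x,x,1)\le B$ on $[-1,\cos\theta]$, then by \cite[Theorem 4.1]{bac09}
$$
N^2\le\frac{F(1,1,1)+3(N-1)B}{f_0}. \eqno(3)
$$

Musin \cite[Theorem 1]{mus19} found a common extension of (3) and the bound of \cite{mus08}. His proof, like its later version \cite[Theorem 2.1]{mus23}, sums $F$ over $C^3$. The sum is bounded above by counting triples according to their number of distinct points. It is bounded below by quoting the positivity of the matrices $S_k^n$, and this is where the depth of the theorem lies. Bachoc and Vallentin proved that positivity by decomposing spherical harmonics under the stabilizer of a point. The simplest earlier proof we know is in \cite[Theorem 3.1]{mus14}; see also \cite{CW} and \cite[Sect.~6.1]{GN}. It projects the code to an equator and applies Schoenberg's theorem \cite{Sch}, which in turn is derived from an addition theorem.

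In this paper we keep the projection but need neither Schoenberg's theorem nor an addition theorem. The only property of the Gegenbauer polynomials that we use is (2).

\section{Short proof of the SDP bound}

In this section we state Musin's theorem and prove it from the definitions. Fix a set $T\subset[-1,1)$ and a function $g:T\to{\mathbb R}$. Let $g_T$ be the extension of $g$ by zero outside $T$.

\begin{defn}
Let $e$ be a unit vector. Consider the $(m,n,\theta)$ spherical codes $Y$ with $e\cdot y\in T$ for all $y\in Y$, and let $\mu$ be the largest $m$ for which such a code exists. For $0\le m\le\mu$ let $h_m$ be the supremum of $\sum_{y\in Y}g(e\cdot y)$ over these codes, so that $h_0=0$. Put
$$
\hat h=\hat h(n,\theta,T,g):=\max\{h_0,h_1,\ldots,h_\mu\}.
$$
\end{defn}

These numbers do not depend on $e$. In \cite{mus19} the maximum is printed without $h_0$. We return to this point after the proof.

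\begin{defn}
We write $F\in{\mathcal F}(n,f_0,T,g,B,\theta)$ if $F\in\bv(n,f_0)$ and
\begin{enumerate}
\item[(a)] $F(x,x,1)\le B+2g_T(x)$ on $[-1,\cos\theta]$,
\item[(b)] $F(x,y,z)\le g_T(x)+g_T(y)+g_T(z)$ on $D(\theta)$.
\end{enumerate}
\end{defn}

\begin{thm}[Musin]\label{thm1}
If $F\in{\mathcal F}(n,f_0,T,g,B,\theta)$, then for every $(N,n,\theta)$ spherical code with $N\ge1$
$$
N^2\le\frac{F(1,1,1)+3(N-1)B+3N\hat h(n,\theta,T,g)}{f_0}. \eqno(4)
$$
\end{thm}

We first prove the positivity that is needed. Fix $k\ge0$, and for $p,w\in{\mathbb R}^{n-1}$ put
$$
Z_p(w):=\sum_{0\le j\le k/2}a_j\,(p\cdot w)^{k-2j}\,|p|^{2j}|w|^{2j}.
$$

\begin{prop}\label{prop1}
For all $p_1,\ldots,p_N\in{\mathbb R}^{n-1}$ and $r_1,\ldots,r_N\in{\mathbb R}$ we have
$$
\sum_{i,l}r_ir_l\,Z_{p_l}(p_i)\ge0 .
$$
\end{prop}

\begin{proof}
Let $\partial$ be the gradient and $\Delta$ the Laplacian in $w$. By the product rule,
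\begin{multline*}
\Delta\big((p\cdot w)^s|w|^{2j}\big)=s(s-1)\,|p|^2(p\cdot w)^{s-2}|w|^{2j}\\
+2j\,(2s+2j+n-3)\,(p\cdot w)^s|w|^{2j-2}.
\end{multline*}
Hence $\Delta Z_p$ is the sum over $1\le j\le k/2$ of $(p\cdot w)^{k-2j}|p|^{2j}|w|^{2j-2}$ times the left side of (2). So $\Delta Z_p=0$.

Let $P:=\sum_l r_lZ_{p_l}=\sum_{|\alpha|=k}b_\alpha w^\alpha$; then $\Delta P=0$. Substitute $\partial$ for $w$ in $Z_p(w)$. Every term with $j\ge1$ now contains the factor $\Delta$ and annihilates $P$. Therefore
$$
Z_p(\partial)P=(p\cdot\partial)^kP=\frac{d^k}{dt^k}P(tp)=k!\,P(p),
$$
because $P$ is homogeneous of degree $k$. Take $p=p_i$, multiply by $r_i$ and add:
$$
k!\sum_{i,l}r_ir_l\,Z_{p_l}(p_i)=P(\partial)P=\sum_{|\alpha|=k}\alpha_1!\cdots\alpha_{n-1}!\;b_\alpha^2\ge0 .
$$
The last equality holds since $\partial^\alpha w^\beta=0$ for $\alpha\ne\beta$ of the same degree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
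Let $C$ be the code. For a function $\Phi(x,y,z)$ put
$$
S(\Phi):=\sum_{(e,c,c')\in C^3}\Phi(e\cdot c,\,e\cdot c',\,c\cdot c').
$$
Permuting $x,y,z$ amounts to permuting $e,c,c'$, so symmetrization does not change $S(\Phi)$.

\smallskip

{\em Lower bound.} Write each of $M_0-f_0E_0,M_1,\ldots,M_d$ as a sum of matrices $vv^{\mathsf T}$. Since $\langle E_0,S_0^n\rangle=1$, this shows that $F-f_0$ is the symmetrization of a sum of polynomials $\Phi=r(x)r(y)Q_k(x,y,z)$, where $r(x)=\sum v_ix^i$.

Fix $e\in C$ and let $p_c:=c-(e\cdot c)e\in e^\perp\cong{\mathbb R}^{n-1}$. Then $p_c\cdot p_{c'}=c\cdot c'-(e\cdot c)(e\cdot c')$ for all $c,c'\in C$, and so
$$
Q_k(e\cdot c,\,e\cdot c',\,c\cdot c')=Z_{p_{c'}}(p_c).
$$
By Proposition \ref{prop1} with the weights $r(e\cdot c)$, each $e$ contributes a nonnegative amount to $S(\Phi)$. Thus $S(F)\ge f_0N^3$.

\smallskip

{\em Upper bound.} Put $\gamma(x):=g_T(x)$ for $x<1$ and $\gamma(1):=B$. As $F$ is symmetric, (a) and (b) become the single inequality
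$$
F(x,y,z)\le\gamma(x)+\gamma(y)+\gamma(z).
$$
It holds at every triple in $C^3$ other than the $N$ triples $(c,c,c)$, where the left side minus the right side equals $F(1,1,1)-3B$. Summing over $C^3$ gives
$$
f_0N^3\le S(F)\le N\big(F(1,1,1)-3B\big)+3N\sum_{e\in C}\sum_{c\in C}\gamma(e\cdot c). \eqno(5)
$$
For each $e$ the set $Y_e:=\{c\in C:e\cdot c\in T\}$ is one of the codes of Definition~2, so the inner sum is at most $B+h_{|Y_e|}\le B+\hat h$. Dividing by $f_0N$ we get (4).
\end{proof}

The proof uses $h_0$ only if some $Y_e$ is empty. For nonempty $T$, including $h_0$ changes $\hat h$ only if $h_1=\sup_Tg<0$. Unless both things happen, we have therefore proved (4) exactly as printed in \cite{mus19}, with $\max\{h_1,\ldots,h_\mu\}$. When both happen the printed inequality can fail, as the next example shows. (The term $m=0$ is included in Musin's later paper \cite[Sect.~3.4]{mus23}.)

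\medskip

\noindent{\bf Example 1.} Let $n=3$, $\theta=\pi/2$, $f(t)=t^2+t$ and $F=f(x)+f(y)+f(z)$. Here $Q_1=z-xy$, $Q_2=(z-xy)^2-\frac12(1-x^2)(1-y^2)$, and
$$
3f(z)=1+3xy+\tfrac12(3x^2-1)(3y^2-1)+(3+6xy)\,Q_1+3Q_2 .
$$
Symmetrizing shows that $F\in\bv(3,1)$. Take $T=\{-1/2\}$, $g(-1/2)=-1/4$ and $B=f(1)=2$. Since $f\le g_T$ on $[-1,0]$, conditions (a) and (b) hold. We have $h_m=-m/4$, so $\hat h=0$. For the six vertices of the regular octahedron, (4) reads $36\le36$. Without $h_0$ it would read $36\le36-9/2$.

\section{Bounds for distance distributions and graphs}

The other general bounds of \cite{mus19} can also be read off from (5). Let $C$ be an $(N,n,\theta)$ spherical code. Its {\em distance graph} has vertex set $C$ and edge set $E:=\{\{c,c'\}:c\cdot c'\in T\}$. The average degree $A(T):=2|E|/N$ is the mass that the distance distribution of $C$ gives to $T$.

\begin{cor}
Let $F\in{\mathcal F}(n,f_0,T,g,B,\theta)$ and $a>0$. Then
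$$
\sum_{\{c,c'\}\in E}g(c\cdot c')\ge L:=\frac{f_0N^2-F(1,1,1)-3(N-1)B}{6}. \eqno(6)
$$
If $g\le-a$ on $T$, then $A(T)\le\frac2N\lfloor -L/a\rfloor$. If $g\le a$ on $T$, then $A(T)\ge\frac2N\lceil L/a\rceil$.
\end{cor}

\begin{proof}
The double sum in (5) equals $NB$ plus twice the left side of (6), which proves (6). In the two special cases we get $-a|E|\ge L$ and $a|E|\ge L$ respectively, and $|E|$ is an integer.
\end{proof}

The two bounds on $A(T)$ are \cite[Corollaries 1 and 2]{mus19}. Replacing the left side of (6) by its supremum over the codes with a prescribed distance graph gives \cite[Theorem 2]{mus19}.

\section{Concluding Remarks}

We close by comparing the proof with the earlier ones and naming the sources of its ingredients.

\subsection{What has been simplified}

The proofs in \cite{mus19,mus23} are short on the page because they quote the inequality $S(F)\ge f_0N^3$. By the route of \cite{mus14}, that inequality rests on the addition theorem for Gegenbauer polynomials or on the one for spherical harmonics (see \cite[Remark 3.1]{mus14}). For the latter, one equips the space of harmonics with an invariant inner product, forms a kernel from an orthonormal basis, and shows that the kernel is invariant under rotations. One then identifies it with a Gegenbauer polynomial by a uniqueness or orthogonality argument.

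Proposition \ref{prop1} has none of these steps. It starts from the explicit polynomial and exhibits the required sum as a finite sum of squares, with no integral, orthonormal basis of harmonics or group action. The projected points are not normalized, so $c=\pm e$ is not a special case.

The gain in the upper bound is smaller. Once $B$ is regarded as the value of the weight at $1$, triples with two and with three distinct points obey the same inequality, and neither kind has to be counted.

\subsection{Origin of the ingredients}

The sum over $C^3$ is due to Bachoc and Vallentin \cite{bac08,bac09}. The projection to $e^\perp$ occurs in \cite{bac08} and was made the basis of the argument by Musin \cite{mus14}. The statement of Proposition \ref{prop1} is the homogeneous form of the direct half of Schoenberg's theorem; compare \cite[Corollary 4.1]{mus14}. The convention $\gamma(1)=B$ was suggested by the choice $B=g(1)$, with which \cite{mus19} recovers the bound of \cite{mus08}.

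The pairing $P(\partial)P$ is the classical Fischer inner product \cite{Fi}; see \cite[Ch.~IV]{SW} and \cite{DSW}, and \cite{Ve} for its use with spherical designs. It is also classical that $Z_p$ is the harmonic component of $(p\cdot w)^k$; see, for example, \cite{BS}. We claim no novelty for these facts. Our contribution is to combine them into a proof of Theorem \ref{thm1} that needs none of the surrounding theory.

\begin{thebibliography}{99}

\bibitem{bac08} C. Bachoc and F. Vallentin. New upper bounds for kissing numbers from semidefinite programming. {\em J. Amer. Math. Soc.}, 21: 909--924, 2008.

\bibitem{bac09} C. Bachoc and F. Vallentin. Optimality and uniqueness of the $(4,10,1/6)$ spherical code. {\em J. Combin. Theory Ser. A}, 116: 195--204, 2009; arXiv:0708.3947.

\bibitem{BS} A. Bezubik and A. Strasburger. A new form of the spherical expansion of zonal functions and Fourier transforms of $SO(d)$-finite functions. arXiv:math-ph/0603011, 2006.

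\bibitem{CW} H. Cohn and J. Woo. Three-point bounds for energy minimization. {\em J. Amer. Math. Soc.}, 25: 929--958, 2012.

\bibitem{DSW} H. De Bie, F. Sommen and M. Wutzig. Reproducing kernels for polynomial null-solutions of Dirac operators. arXiv:1503.03969, 2015.

\bibitem{DGS} P. Delsarte, J. M. Goethals and J. J. Seidel. Spherical codes and designs. {\em Geom. Dedicata}, 6: 363--388, 1977.

\bibitem{Fi} E. Fischer. \"Uber die Differentiationsprozesse der Algebra. {\em J. Reine Angew. Math.}, 148: 1--78, 1918.

\bibitem{GN} A. Glazyrin and H. Nozaki. Almost tight spherical $2e$-designs. arXiv:2611.41200, 2026.

\bibitem{KL} G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. {\em Problems Inform. Transmission}, 14: 1--17, 1978.

\bibitem{mus08} O. R. Musin. The kissing number in four dimensions. {\em Ann. of Math.}, 168: 1--32, 2008.

\bibitem{mus14} O. R. Musin. Multivariate positive definite functions on spheres. {\em Contemp. Math.}, 625: 177--190, 2014. Numbering as in arXiv:math/0701083.

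\bibitem{mus19} O. R. Musin. An extension the semidefinite programming bound for spherical codes. arXiv:1903.05767, 2019.

\bibitem{mus23} O. R. Musin. Semidefinite programming bounds for distance distributions of spherical codes. arXiv:2309.13854, revised version.

\bibitem{Sch} I. J. Schoenberg. Positive definite functions on spheres. {\em Duke Math. J.}, 9: 96--108, 1942.

\bibitem{SW} E. M. Stein and G. Weiss. {\em Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\bibitem{Sz} G. Szeg\H{o}. {\em Orthogonal Polynomials}, 4th edition. Amer. Math. Soc., 1975.

\bibitem{Ve} B. Venkov. R\'eseaux et designs sph\'eriques. {\em Monogr. Enseign. Math.}, 37: 10--86, 2001.

\end{thebibliography}

\end{document}
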